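# Implicit Bias Need Not Leak Membership at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Smorodinsky, Vardi and Safran proved that on nearly orthogonal data, every KKT point of the maximum-margin problem for 2-layer ReLU networks admits an almost perfect membership inference attack. They left deeper networks open. We show that their theorem fails at depth three, for every polynomial dimension and every attack. On a Gaussian mixture covered by their assumptions, we construct exact KKT points that generalize and depend on only $\mathrm{polylog}(d)$ of the $n$ training examples. No attacker then has advantage above $\mathrm{polylog}(d)/n$. This is optimal up to the logarithmic factor, because at every depth some training point is exposed. We also show that the attack returns under stronger hypotheses: at depth three for local optima with an idle neuron, and at any depth when the normalized margin is not too small.

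## 1 Introduction

Once gradient flow on a homogeneous network fits its training set, it converges in direction to a KKT point of a maximum-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). Several attacks use these equations to reconstruct training data or infer membership (Haim et al., 2022; Buzaglo et al., 2023; Golbari et al., 2025). Their success suggests that satisfying the equations is in itself incompatible with privacy.

Smorodinsky et al. (2024) proved this for two layers. On nearly orthogonal inputs, *every* KKT point places all training points on the margin and gives fresh points a much smaller output. The KKT characterization holds at any depth, and the networks attacked by Haim et al. have three layers. Smorodinsky et al. therefore single out the extension beyond two layers as an important open problem.

We show that their theorem has no such extension. With one more layer, exact KKT conditions, vanishing test error and vanishing membership advantage can hold together, on the same data where two layers give a perfect attack.

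Section 2 gives the setting, Section 3 the main result, and Section 4 the attacks that survive in deep networks. The main proof is in Appendices A and B.

### Our contributions

- We construct 3-layer KKT points from $\mathrm{polylog}(d)$ examples. All other points, trained on or fresh, lie at least $d$ times beyond the margin (Theorem 3.1).
- We deduce an algorithm that outputs exact KKT points and is $(0,\mathrm{polylog}(d)/n)$-differentially private (Corollary 3.2). Requiring $d\ge n^A$ does not restore the attack, however large the constant $A$.
- We prove that at any depth a KKT point exposes at least one training point, and all of them if its normalized margin is large enough (Proposition 4.1). At depth three, a local optimum with an idle neuron has such a margin (Theorem 4.2).

### Related work

**Membership inference attacks.** Apart from Smorodinsky et al. (2024), the closest results show that all training points lie on the margin, for linear models (Hsu et al., 2021) and for 2-layer networks (Vardi et al., 2022b; Frei et al., 2023). In our networks almost none do.

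**Data reconstruction attacks.** Refael et al. (2025) show that one 2-layer network can satisfy the KKT conditions for many datasets. This obstructs attackers who have no prior. Shen et al. (2026) study identifiability from the KKT equations, and Habani et al. (2026) study its dependence on the optimizer. Our guarantee holds against unbounded attackers who know the distribution and the algorithm.

**KKT points and optimality.** Vardi et al. (2022a) showed that KKT points need not be local optima. We find that at depth three this distinction can decide whether membership leaks.

**Techniques.** Deriving privacy from a small random subsample is standard (Dwork & Roth, 2014). The difficulty is to make the result a KKT point for the *whole* sample. We borrow three ideas: threshold functions that require exponential weights (Håstad, 1994), the extension of cut functions to the orthant (Lovász, 1983), and the resolution of loads by stresses in a rigid framework (Asimow & Roth, 1979).

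## 2 Preliminaries and notation

Write $\bar x=(x,1)/\sqrt d$. This absorbs the first-layer bias, and the rescaling does not affect which parameters are KKT points. A homogeneous 3-layer network is
$$\Phi(\theta;x)=v^\top\big[W[U\bar x]_+\big]_+,\qquad \theta=(U,W,v).$$
We write $W_j$ for the $j$-th row of $W$, viewed as a column vector, and $h_i=[U\bar x_i]_+$.

**Assumption 2.1 (KKT).** The margin value $m=\min_i y_i\Phi(\theta;x_i)$ is positive, and $\theta=\sum_i\lambda_iy_i\nabla_\theta\Phi(\theta;x_i)$ for some Clarke subgradients and some $\lambda_i\ge0$. Moreover, $\lambda_i=0$ whenever $y_i\Phi(\theta;x_i)\ne m$.

This is the assumption of Smorodinsky et al. without the restriction on depth. At depth three, stationarity follows from
$$W_j=v_j\sum_i\lambda_iy_i\sigma_{ji}h_i,\qquad U=\sum_i\lambda_iy_i\Big(\sigma'_i\odot\sum_jv_j\sigma_{ji}W_j\Big)\bar x_i^\top, \tag{1}$$
together with $|v_j|=\|W_j\|>0$. Here $\sigma_{ji}$ and the entries of $\sigma_i'$ are ReLU derivatives, which may take any value in $[0,1]$ at a kink. The equation for $v_j$ is obtained by taking the inner product of the first equation with $W_j$.

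When $h_i\neq0$, these expressions are Clarke subgradients. They are multi-affine in the derivatives, and every $0/1$ choice at the kinks is realized by a small perturbation of $U$ followed by one of $W$.

**Assumption 2.2 (Data).** The label $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(\mu_y,I_d)$. The means are orthogonal, with $\|\mu_{\pm}\|^2=d^\beta$ for a fixed $\beta\in(\frac12,1)$.

Put $\eta=d^{\beta-1}$. For polynomially many samples, with probability $1-d^{-\omega(1)}$,
$$\|\bar x_i\|^2=1+O(\eta),\qquad \bar x_i^\top\bar x_l=\eta\,\mathbb 1\{y_i=y_l\}+O(d^{-1/2}\log d)\quad(i\ne l). \tag{2}$$
When $n=o(d^{1-\beta})$, this mixture is one of the examples to which the 2-layer attack applies.

## 3 Private KKT points at depth three

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds under Assumption 2.2, for every fixed $\alpha\ge1$ and all large $d$. Let $s_0=\lceil\log^Cd\rceil$ and $s_0\le n\le d^\alpha$. There is an algorithm that reads only a uniformly random subsample of $s_0$ training examples. It outputs a 3-layer network with hidden widths $O(\log^2d)$ and $O(\log^4d)$. With probability $1-d^{-\omega(1)}$:

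1. The output $\theta$ satisfies Assumption 2.1 for the entire training set.
2. Every training point outside the subsample satisfies $y\Phi(\theta;x)\ge d\cdot m$, and so does a fresh sample.

Any larger widths are obtained by adding zero neurons. Item 2 reverses the 2-layer conclusion, in which fresh outputs are $o(m)$.

**Corollary 3.2 (Privacy).** The algorithm is $(0,s_0/n)$-differentially private. Given $\theta$, no test distinguishes a random training example from a fresh one with advantage above $s_0/n$. Conditional on the subsample's indices, the other $n-s_0$ examples are independent of $\theta$, so the weights do not help to reconstruct them.

*Proof.* Replacing an example changes the output only if that example is read, which has probability $s_0/n$. ∎

**Corollary 3.3 (Depth separation).** Fix $A>1/(1-\beta)$ and let $d=\lceil n^A\rceil$. Every algorithm that outputs 2-layer KKT points admits an attack with advantage $1-o(1)$. Some algorithm that outputs 3-layer KKT points with probability $1-o(1)$ has vanishing test error and admits no attack with advantage above $\mathrm{polylog}(n)/n$.

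*Proof.* Combine the membership inference theorem of Smorodinsky et al. with Theorem 3.1 and Corollary 3.2. ∎

The idea behind Theorem 3.1 is as follows. The rows of $U$ lie in the span of the support vectors, so any other point reaches the second layer attenuated by a factor of about $\eta$. To push that point beyond the margin, the upper layers must amplify it by more than $1/\eta$. With two layers, near-orthogonality bounds the multipliers and prevents this. With three layers, near-orthogonality lets the first layer give arbitrary features to a few chosen points, which we call *anchors*.

We give the anchors $0/1$ patterns and use second-layer neurons of the forms $[x_a-x_b]_+$ and $[x_a]_+$. On such patterns these neurons compute quadratic polynomials. The patterns are chosen so that every quadratic that classifies them has coefficients about $d^2$ times its margin. This provides the amplification.

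It remains to satisfy stationarity, for a random Gram matrix. We minimize the norm over networks with this pattern of kinks. The pattern is rigid, so the remaining gradient can be cancelled exactly by adjusting the derivatives at the kinks. The forced quadratic has a tiny gradient at every anchor, which keeps the adjusted derivatives inside $[0,1]$.

## 4 What deep networks still leak

In this section, assume that the training points and the query satisfy $\frac12\le\|\bar x\|^2\le2$, and that distinct points satisfy $|\bar x^\top\bar x'|\le\delta$ with $n\delta=o(1)$. Their Gram matrix then has smallest eigenvalue at least $\frac14$. For a network of any depth with first layer $U$, let $\gamma$ be $m$ divided by the product of the layers' Frobenius norms.

**Proposition 4.1 (Any depth).** At every KKT point:

1. Some training point has $\|U\bar x_i\|\ge\|U\|_F/(2\sqrt n)$, while a fresh point has $\|U\bar x\|\le2\delta\sqrt n\,\|U\|_F$.
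2. If $\delta\sqrt n=o(\gamma)$, then all training points lie on the margin and a fresh point has $|\Phi(\theta;x)|=o(m)$.

*Proof.* Stationarity gives $U=\sum_i\rho_i\bar x_i^\top$, with $\rho_i=0$ off the margin. The eigenvalue bound gives $\sum_i\|\rho_i\|^2\le4\|U\|_F^2$. Applying Cauchy–Schwarz to $\|U\|_F^2=\sum_i\rho_i^\top U\bar x_i$ and to $U\bar x=\sum_i\rho_i\bar x_i^\top\bar x$ proves Item 1.

The bound for fresh points also applies to training points off the margin. For both kinds it gives $|\Phi|\le2\delta\sqrt n\,m/\gamma=o(m)$, which is impossible for a training point. ∎

Item 1 gives an attack with advantage $(1-o(1))/n$, so Corollary 3.3 is tight up to logarithms. Item 2 covers global optima of any fixed depth, since a network with one path per class achieves $\gamma=\Omega(n^{-1/2})$.

**Theorem 4.2 (Local optima).** Let $\theta$ be a local minimum of $\frac12\|\theta\|^2$ subject to $y_i\Phi(\theta;x_i)\ge1$, for a 3-layer network. Suppose some first-layer neuron has zero incoming and outgoing weights. Then $\gamma\ge(64n)^{-3/2}$. Hence the conclusion of Item 2 holds when $n^2\delta=o(1)$.

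*Proof.* A local minimum is a KKT point (Lyu & Li, 2020). Rescaling neurons shows that $|v_j|=\|W_j\|$ and $\|U\|_F=\|W\|_F$. Let $z_l=U\bar x_l$, and choose $i$ maximizing $\|z_i\|$. Let $u$ be the vector in the span of the data with $u^\top\bar x_l=\mathbb 1\{l=i\}$, so that $\|u\|\le2$.

Replace $U$ by $U-\epsilon z_iu^\top$. This multiplies the output on $x_i$ by $1-\epsilon$ and changes no other training output. If $G$ is the Gram matrix, the objective decreases to first order by
$$\epsilon\sum_l(G^{-1})_{il}\,z_i^\top z_l\ge\tfrac\epsilon4\|z_i\|^2,$$
because $(G^{-1})_{ii}\ge\frac12$ and the rest of that row has $\ell_1$ norm $O(n\delta)$. Local optimality therefore forces $y_i\Phi(\theta;x_i)=1$.

Let $v'$ be the restriction of $v$ to the neurons strictly active on $x_i$. Then $1\le\|v'\|^2\|z_i\|$. Put $\omega=2\epsilon/\|v'\|$. Give the idle neuron incoming weights $\sqrt\omega\,u/\|u\|$ and outgoing weights $\sqrt\omega\,y_iv'/\|v'\|$. For small $\epsilon$ this restores the margin on $x_i$, affects no other training point, and costs $\omega$.

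Hence $\frac14\|z_i\|^2\le2/\|v'\|\le2\|z_i\|^{1/2}$, so $\|z_i\|\le4$. The rows of $U$ lie in the span of the data, so $\|U\|_F^2\le4\sum_l\|z_l\|^2\le64n$. ∎

## 5 Summary and discussion

On nearly orthogonal data, the KKT conditions expose every training point at depth two. At depth three they may expose only polylogarithmically many. A proof that deep networks leak most of their training set must therefore use more than these conditions, such as local optimality, a margin bound, or the training dynamics.

**Limitations and future work.** Our KKT points have very small normalized margin. By Theorem 4.2, they are not local optima when $n^2\delta=o(1)$ and an idle neuron is present. We do not claim that gradient flow from a random initialization reaches them, or that our algorithm runs in polynomial time. The subsampled examples are not protected. Whether local optima of deeper networks can be private remains open.

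## A The feature patterns

Let $B=\lceil\log_2d\rceil$ and $N=2^B$. We write $X\lesssim Y$ when $X\le B^CY$ for an absolute constant $C$. Nothing in this appendix depends on the data.

### A.1 Notation

**Weights.** Define *classes* $l\in\{0,\dots,B,*\}$, with weights $\omega_l=N+2^l$ and $\omega_*=N$. In $\mathbb R^{B+2}$, let
$$f=e_0-e_*,\qquad f_l=2e_l-e_{l+1}-e_*\ \ (l<B),\qquad f_B=e_B-2e_*.$$
Then $\omega^\top f=1$ and $\omega^\top f_l=0$. Solving successively for $\zeta_0,\zeta_1,\dots$ writes every $z$ uniquely as
$$z=\sum_l\zeta_lf_l+\frac tNe_*,\qquad t=\omega^\top z,\qquad\|\zeta\|_\infty\le2\|z\|_\infty. \tag{3}$$
Let $\zeta^f$ be the coordinates of $f$. Then also $z=\sum_l(\zeta_l-t\zeta_l^f)f_l+tf$.

**Coordinates.** There are two *groups* of coordinates. In each group, every class has $10B$ positive and $10B$ negative coordinates. Each group also has one extra positive coordinate of class $B-7$ and one extra negative coordinate of class $*$. This gives $r=O(B^2)$ coordinates. We order them as follows: the negative coordinates of group 1, its positive coordinates, the negative coordinates of group 2, and its positive coordinates.

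A coordinate $a$ of group $o\in\{1,2\}$ and class $l$ has weight $g_a=\pm\omega_le_o\in\mathbb R^2$, according to its sign. Set
$$\ell(x)=\sum_ax_ag_a,\qquad g=\sum_ag_a=\tfrac N{128}(1,1),\qquad\|x\|_*=\|x\|+\|\ell(x)\|.$$
The *count* of a class within a group is the sum of $x$ over its positive coordinates minus the sum over its negative ones. Applying (3) to the counts of each group gives parameters $(\zeta,t)$ with $t=\ell(x)\in\mathbb R^2$.

**Labels.** Let $q(t)=t^\top K_0t=t_1^2+t_1t_2-t_2^2$, with $K_0$ symmetric. For $t\in\mathbb Z^2$ let $y(t)=\operatorname{sign}(q(t)-\frac12)$. We fix an absolute constant $R$ with the following property.

> $(\star)$ Suppose a quadratic polynomial $P$ satisfies $y(t)P(t)\ge0$ on $\mathbb Z^2\cap[-R,R]^2$. Let $K$ be the matrix of its quadratic part, and let $\kappa=K_{11}$. Then the entries of $K-\kappa K_0$ are at most $\kappa/100$ in absolute value, and $|P|=O(\kappa)$ on $[-R,R]^2$.

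To see that $R$ exists, take nonzero such polynomials for $R\to\infty$, and normalize the coefficients of $t\mapsto P(Rt)$. Any limit $P_\infty$ satisfies $qP_\infty\ge0$ on $[-1,1]^2$. It therefore vanishes on the two lines where $q$ changes sign, and so is a positive multiple of $q$.

A *pattern* is a nonzero $\xi\in\{0,1\}^r$ with $\|\ell(\xi)\|_\infty\le R$. Its label is $y(\xi)=y(\ell(\xi))$.

**Neurons.** The *normals* $n_j$ are the $k=r(r+1)/2$ vectors $e_a-e_b$ for $a<b$, and $e_a$. They are the edges of the complete graph on $\{0,\dots,r\}$, with the conventions $e_0=0$ and $x_0=0$ in $\mathbb R^r$.

On the cube, $[\xi_a-\xi_b]_+=\xi_a-\xi_a\xi_b$. So the functions $[n_j^\top\xi]_+$ form a basis of the space $\mathcal Q$ of multilinear polynomials of degree at most two that vanish at $0$. Coefficients in this basis are $\lesssim$ the maximum absolute value on the cube.

### A.2 A few patterns force large coefficients

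**Lemma A.1.** There are a linear map $p\mapsto K_p$ from $\mathcal Q$ to symmetric $2\times2$ matrices and a set $\mathcal X$ of $\lesssim1$ patterns, including all patterns with at most eight ones, with the following property. If $y(\xi)p(\xi)\ge0$ on $\mathcal X$ and $\kappa=(K_p)_{11}$, then
$$\max_{o,o'}|(K_p-\kappa K_0)_{oo'}|\le\frac\kappa{100},\qquad |p(\xi)-\ell(\xi)^\top K_p\ell(\xi)|\lesssim\kappa\,(1+\|\ell(\xi)\|) \tag{4}$$
for all $\xi\in\{0,1\}^r$.

*Proof.* Let $\bar p(\zeta,t)$ be the average of $p$ over the cube points with given counts. After complementing the negative coordinates, such a point is a uniformly random subset of prescribed size in each class. So $\bar p$ is a polynomial of degree at most two. Let $K_p$ be the matrix of its part that is quadratic in $t$. We first assume that $y(\xi)p(\xi)\ge0$ on *all* patterns.

*Matching moments.* Fix $t\in\mathbb Z^2\cap[-R,R]^2$. In group $o$, draw the $\zeta_l\in\mathbb Z+t_o\zeta_l^f$ independently, with mean $0$ and variance $\frac12$. To do so, round $0$ without bias to the nearest points of the coset, and add a symmetric step in $\{-1,0,1\}$. Then $|\zeta_l|\le2$, and three consecutive values each have probability at least $\frac1{16}$.

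The resulting counts are integers of absolute value at most $2B+5$. Draw $\xi$ uniformly with these counts, and write $\mathbb E_t$ for the expectation. The first two moments of $\zeta$ do not depend on $t$. So $P(t)=\mathbb E_tp$ is a quadratic polynomial with quadratic part $K_p$. Since $p$ has constant sign when $\ell(\xi)=t$, property $(\star)$ gives the first part of (4), and also
$$\mathbb E_t|p|=|P(t)|=O(\kappa). \tag{5}$$

*The averaged polynomial.* Finite differences in one or two variables show that a quadratic in $\zeta$ has coefficients $\lesssim$ its expected absolute value. Apply this to $\bar p(\cdot,t)$ for $t=0,e_1,e_2$. All coefficients of $\bar p$ are then $\lesssim\kappa$. By (3), $|\bar p-t^\top K_pt|\lesssim\kappa(1+\|t\|)$ at the counts of every cube point.

*Swaps.* Work with the complemented coordinates. Under $\mathbb E_t$, the fraction of ones in every class lies in $[\frac13,\frac23]$. Given the counts, any assignment to four coordinates therefore has probability bounded below.

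Let $a,a'$ belong to the same group and class. Let $D$ be the change in $p$ when their values go from $(0,1)$ to $(1,0)$. This is an affine function of the remaining coordinates. The difference between two of its coefficients in a common class is an alternating sum of four values of $p$ with equal counts. By (5), this difference is $O(\kappa)$.

Hence, when exactly one of $a,a'$ is set, $D$ is within $O(r\kappa)$ of an affine function $\bar D(\zeta,t)$ of the counts. By (5) again, $\mathbb E_t|\bar D|\lesssim\kappa$. As before, the coefficients of $\bar D$ are $\lesssim\kappa$.

So every swap changes $p$ by $\lesssim\kappa(1+\|t\|)$. Points with equal counts are joined by at most $r$ swaps, so $|p-\bar p|\lesssim\kappa(1+\|t\|)$. This proves (4).

*Keeping few patterns.* Consider the linear functionals
$$p\mapsto\frac{p(\xi)-\ell(\xi)^\top K_p\ell(\xi)}{1+\|\ell(\xi)\|},\qquad\xi\in\{0,1\}^r.$$
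Choose among them a basis of their span with maximal volume. It has at most $k$ elements, and by Cramer's rule it represents the others with coefficients in $[-1,1]$. So, at the cost of a factor $k$, (4) follows from $O(k)$ homogeneous linear inequalities in $p$.

Each of these is implied by the sign conditions on all patterns. By Farkas' lemma and Carathéodory's theorem, it is implied by at most $k$ of them. Collect these patterns, and add those with at most eight ones. ∎

### A.3 Spanning and rigidity

For a triple $\Delta=\{a,b,c\}\subset\{0,\dots,r\}$, let $V_\Delta=\{x:x_a=x_b=x_c\}$.

**Lemma A.2.**

1. Let $V$ be $\mathbb R^r$ or some $V_\Delta$. Every $x\in V$ is a linear combination of elements of $\mathcal X\cap V$ with coefficients $\lesssim\|x\|_*$.
2. If a linear functional $\varphi$ is nonnegative on $\mathcal X$, then $\max_{\mathcal X}\varphi\lesssim\max\{\varphi(\xi):\xi\in\mathcal X,\ y(\xi)=y\}$ for each label $y$.

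*Proof.* In each group, the count vectors $f_l$ and $f$ are realized by patterns with at most four and two ones, respectively. The vectors with zero counts are spanned, with polynomially bounded coefficients, by the patterns $e_a+e_{a'}$, where $a,a'$ have the same group and class and opposite signs. Call all these patterns *basic*.

Item 1 for $\mathbb R^r$ now follows from (3). The basic patterns can be chosen to avoid any three coordinates, which handles vectors that vanish on $\Delta$. A general $x\in V_\Delta$ is reduced to this case by subtracting a multiple of the pattern formed by $a,b,c$ and three further coordinates of opposite weights.

For Item 2, let $\mu$ be the smaller of the two maxima by label. Suppose $\xi$ has at most four ones and $\ell(\xi)=0$. Choose two-element patterns $\xi^\pm$ with $\ell(\xi^\pm)=\pm e_1$, disjoint from $\xi$ and from each other. Then
$$\xi+(\xi+\xi^++\xi^-)=(\xi+\xi^+)+(\xi+\xi^-).$$
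The two patterns on the left are negative and the two on the right are positive, so $\varphi(\xi)\le2\mu$. A basic pattern with $\ell\ne0$ can be completed to such a $\xi$ by adding another pattern. So $0\le\varphi\le2\mu$ on all basic patterns, and these span $\mathcal X$ with coefficients $\lesssim1$. ∎

**Lemma A.3 (Rigidity).** Let $\xi_1,\dots,\xi_s$ list $\mathcal X$ with repetitions, where $s\lesssim1$. Suppose the vectors $\alpha_j,\beta_i\in\mathbb R^r$ satisfy $\|\alpha_j\|_*\le\epsilon$, $\|\beta_i\|\le\epsilon$, and
$$n_j^\top\alpha_j=0,\qquad\beta_i^\top\xi_i=0,\qquad\sum_jn_j\alpha_j^\top=\sum_i\beta_i\xi_i^\top. \tag{6}$$
Then there is a matrix $S$, supported on the pairs with $n_j^\top\xi_i=0$, such that
$$\sum_iS_{ji}\xi_i=\alpha_j,\qquad\sum_jS_{ji}n_j=\beta_i,\qquad|S_{ji}|\lesssim\epsilon.$$

*Proof.* The entries of $\beta_i$ sum to zero on the support of $\xi_i$. Route them along a star inside that support, and route the other entries along the edges to vertex $0$. All these edges have $n_j^\top\xi_i=0$. Subtracting this flow preserves (6), so we may assume that $\beta_i=0$ and $\|\alpha_j\|_*\lesssim\epsilon$.

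Now $\alpha$ is an $\mathbb R^r$-valued 1-cycle of the simplex on $\{0,\dots,r\}$. We use one fact repeatedly: a cycle is the boundary of its cone over a vertex, and the cone has no larger coefficients. We construct a 2-chain $(x_\Delta)$ with
$$\partial x=\alpha,\qquad x_\Delta\in V_\Delta,\qquad\|x_\Delta\|_*\lesssim\epsilon. \tag{7}$$

By (6), the numbers $(\alpha_{ab})_a=(\alpha_{ab})_b$ form a scalar cycle that avoids vertex $0$. Fill it with triangles in $\{1,\dots,r\}$, and attach the vector $e_a+e_b+e_c$ to the triangle $abc$. After subtracting the boundary of this chain from $\alpha$, the $c$-th coordinate is a cycle that avoids vertex $c$. Fill it with triangles avoiding $c$, and attach $e_c$ to them. This gives (7) with the Euclidean norm in place of $\|\cdot\|_*$.

Next, $\ell(\alpha)=\partial z$ for an $\mathbb R^2$-valued 2-chain $z$ of size $\lesssim\epsilon$. The 2-cycle $\ell(x)-z$ is the boundary of a 3-chain $u$ of size $\lesssim N\epsilon$. For each tetrahedron, choose a vector $\tilde u$ with $\ell(\tilde u)=u$, supported on two coordinates outside the tetrahedron, one from each group. Since $\|g_a\|\ge N$, it has norm $\lesssim\epsilon$. It also lies in $V_\Delta$ for each face $\Delta$. So $x-\partial\tilde u$ satisfies (7).

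Finally, use Lemma A.2 to expand each $x_\Delta$ in patterns $\xi_i\in V_\Delta$. For each coefficient, add that amount of circulation around $\Delta$ to column $i$ of $S$. This uses only permitted entries, leaves $\sum_jS_{ji}n_j$ unchanged, and produces $\alpha$. ∎

### A.4 Small subgradients

**Lemma A.4.** Let $K$ be symmetric, with entries within $\frac1{100}$ of those of $K_0$. Write $N^{-2}\ell(\xi)^\top K\ell(\xi)=\sum_jc_j^K[n_j^\top\xi]_+$ on the cube. Then $0.9\le|c_j^K|\lesssim1$. Moreover, there are affine functions $\sigma_j^0$ with bounded coefficients such that, for every pattern $\xi$:

1. $\sigma^0_j(\xi)=\mathbb 1\{n_j^\top\xi>0\}$ if $n_j^\top\xi\ne0$.
2. $\sigma_j^0(\xi)\gtrsim1$ and $1-\sigma_j^0(\xi)\gtrsim1$ if $n_j^\top\xi=0$.
3. $\|\sum_jc_j^K\sigma_j^0(\xi)n_j\|\lesssim1/N$.

*Proof.* Let $D_a=\sum_{b>a}g_b-\sum_{b<a}g_b$. Expanding the square gives
$$N^2c^K_{ab}=-2g_a^\top Kg_b,\qquad N^2c^K_a=g_a^\top K(D_a+g).$$
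Define
$$\sigma^0_{ab}(\xi)=\frac{1+\xi_a-\xi_b}2,\qquad\sigma_a^0(\xi)=\frac{g_a^\top K(D_a+\xi_ag)}{g_a^\top K(D_a+g)}.$$

Let $a$ belong to group $o$. By our ordering, the coordinates of that group with the opposite sign contribute their full absolute weight to $(D_a)_o$. The others of the same sign subtract at most their absolute weight. Hence $(D_a)_o\ge\|g_a\|-N/128\ge0.99N$. The other component of $D_a$ is $\pm N/128$.

It follows that $(KD_a)_o$ and $(Kg)_o$ both have the sign of $K_{oo}$. Their absolute values are at least $0.97N$ and $N/300$ respectively, and both are $\lesssim N$. This gives the coefficient bounds and Items 1 and 2.

For Item 3, multiply the $a$-th component by $N^2$. The pair neurons contribute $g_a^\top K(\ell(\xi)-D_a-\xi_ag)$, and neuron $a$ contributes $g_a^\top K(D_a+\xi_ag)$. The total is $g_a^\top K\ell(\xi)=O(N)$. ∎

## B Proof of Theorem 3.1

We work on the event (2).

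### Step 1: Anchors

In each group, fix a positive coordinate $a$ of class $0$ and two negative coordinates $b,b'$ of class $*$. Call $e_a+e_b$ and $e_a+e_{b'}$ the *steering patterns* of that group. They have label $+1$ in group 1 and label $-1$ in group 2.

Let $\xi_1,\dots,\xi_s$ list $\mathcal X$, with each steering pattern appearing $M$ times. Here $M$ is a fixed power of $B$, chosen at the end of Step 2. Until then, $\lesssim$ hides no dependence on $M$.

Take $s_0\ge4s$. Since $s\ge B^2$, the subsample contains at least $s$ examples of each label with probability $1-d^{-\omega(1)}$. Assign to each $\xi_i$ a distinct subsampled example $(x_i,y_i)$ with $y_i=y(\xi_i)$. These examples are the anchors. Let $G$ be the Gram matrix of their normalized inputs $\bar x_i$. If the assignment fails, or the anchors violate (2), the algorithm outputs $0$.

### Step 2: A restricted minimization

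Put $m=N^{-2}$ and $F_c(x)=\sum_jc_j[n_j^\top x]_+$. Consider pairs $(T,c)$, where $T$ is an invertible $r\times r$ matrix and, for all $i$,
$$T\xi_i\ge0\ \text{ entrywise},\qquad y_iF_c(\xi_i)>0.$$
For such a pair define
$$\tau_i=\frac m{|F_c(\xi_i)|},\qquad h_i=\tau_iT\xi_i,\qquad\rho_i=\sum_l(G^{-1})_{il}h_l,\qquad w_j=T^{-\top}n_j.$$
The corresponding network is
$$U=\sum_i\rho_i\bar x_i^\top,\qquad W_j=\sqrt{|c_j|/\|w_j\|}\;w_j,\qquad v_j=\operatorname{sign}(c_j)\sqrt{|c_j|\,\|w_j\|}.$$
It satisfies $U\bar x_i=h_i$, $|v_j|=\|W_j\|$ and $\Phi(\theta;x)=F_c(T^{-1}[U\bar x]_+)$. In particular, every anchor has $y_i\Phi(\theta;x_i)=m$. The algorithm outputs a minimizer of
$$J(T,c)=\tfrac12\|\theta\|^2=\tfrac12\sum_i\rho_i^\top h_i+\sum_j|c_j|\,\|w_j\|.$$

We show that a minimizer exists, and bound it. Multiplying $T$ and $c$ by the same positive number leaves $J$ unchanged. Apply Lemma A.1 to $p=N^2F_c$. Since $p\neq0$ we have $\kappa>0$, and we normalize $\kappa=1$. With $K=K_p$, (4) and Lemma A.4 give
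$$\tau_i\gtrsim1,\qquad|c_j-c_j^K|\lesssim1/N,\qquad\tfrac12\le|c_j|\lesssim1. \tag{8}$$

The choice $p=q(\ell(\xi))-\frac1{2r}\sum_a\xi_a$ and $T=M^{-1/3}I$ is feasible and has $J\lesssim M^{1/3}$. For any normalized pair, $\|h_i\|\le2\sqrt J$. Also $\|T^{-1}\|\lesssim J$, because the normals include the standard basis. So on the sublevel set of this choice,
$$\tau_i\le\|T^{-1}\|\,\|h_i\|\lesssim\sqrt M. \tag{9}$$
The vectors $T\xi_i=h_i/\tau_i$ are bounded and the $\xi_i$ span, so $T$ is bounded too. The normalized sublevel set is therefore compact, and a minimizer exists.

*Choosing $M$.* Let $z_y=\sum_{i:y_i=y}\tau_i\xi_i$. The steering patterns contribute
$$z=(\nu+\nu')e_a+\nu e_b+\nu'e_{b'}$$
to $z_y$, where without loss of generality $\nu\ge\nu'\gtrsim M$.

For $z\ge0$ we have $F_c(z)=\int_0^\infty F_c(\mathbb 1\{z>u\})\,du$, since this holds for each neuron. The level set $\{a,b\}$ is a pattern of label $y$, so it contributes with the correct sign. The level sets $\{a,b,b'\}$ and $\{a\}$ each occur on an interval of length $\nu'$. They have $\ell=(1-N)e_o$ and $\ell=(N+1)e_o$ respectively, where $o$ is the group. By (4), $yF_c\ge0.9$ on both. Hence $yF_c(z)\gtrsim M$.

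The function $F_c$ has Lipschitz constant $\lesssim1$, and $\|z_y-z\|\lesssim\sqrt M$ by (9). So a sufficiently large fixed power $M$ of $B$ ensures
$$yF_c(z_y)\ge1\qquad(y=\pm1). \tag{10}$$

From now on $M$ is absorbed in $\lesssim$. We have $\|h_i\|\ge\tau_i/\|T^{-1}\|\gtrsim1$ and $\|\rho_i-h_i\|\lesssim\eta$. Together with Lemma A.2, this gives
$$1\lesssim\tau_i\lesssim1,\qquad1\lesssim\rho_i^\top h_i\lesssim1,\qquad\|T^{-1}\|\lesssim1,\qquad\|Tx\|\lesssim\|x\|_*\lesssim N\|x\|. \tag{11}$$

### Step 3: All other points are far beyond the margin

Let $(x,y)$ be a fresh point or a training point that is not an anchor. By (2) and (11),
$$U\bar x=\eta\,(Tz_y+e),\qquad\|e\|\le d^{-\Omega(1)}.$$
Since $Tz_y\ge0$, applying the ReLU does not increase the error. The map $F_c\circ T^{-1}$ has Lipschitz constant $\lesssim1$. So (10) gives
$$y\Phi(\theta;x)\ge\eta/2\ge d\cdot m.$$
This proves Item 2, and shows that $m$ is the margin value of the whole training set. We give the non-anchors zero multipliers. It remains to verify (1) on the anchors.

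### Step 4: First-order conditions of the restricted problem

Set
$$\lambda_i=\rho_i^\top h_i/m>0,\qquad\pi_i=m\lambda_i\tau_i.$$
By (11), $1\lesssim\pi_i\lesssim1$. The objective $J$ is smooth at the minimizer, and $c$ ranges over an open set. Differentiating in $c_j$ gives
$$\sum_i\pi_iy_i[n_j^\top\xi_i]_+=m\operatorname{sign}(c_j)\|w_j\|. \tag{12}$$
The constraints $T\xi_i\ge0$ are linear. So there are multipliers $P_i\ge0$, supported on the zero entries of $h_i$, with
$$\sum_i\tau_i(\rho_i-P_i)\xi_i^\top=\sum_j\frac{|c_j|}{\|w_j\|}\,w_j(T^{-1}w_j)^\top. \tag{13}$$
Applying both sides to the all-ones vector and using $P_i\ge0$ shows that $\|P_i\|\lesssim1$.

We claim that $(\rho_i)_a\le0$ whenever $(h_i)_a=0$. By (2), for $l\ne i$,
$$(G^{-1})_{il}=-\eta\big(\mathbb 1\{y_i=y_l\}\pm d^{-\Omega(1)}\big).$$
So at such an entry,
$$(\rho_i)_a\le-\eta\Big(\sum_{l:y_l=y_i}(h_l)_a-d^{-\Omega(1)}\max_l(h_l)_a\Big)\le0.$$
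The last inequality is Item 2 of Lemma A.2, applied to the $a$-th row of $T$.

At these entries we therefore have $(\rho_i-P_i)_a\le(\rho_i)_a\le0$. At all other entries $(P_i)_a=0$. Hence there are valid first-layer derivatives $\sigma_i'$ with
$$\rho_i=\sigma'_i\odot(\rho_i-P_i). \tag{14}$$

### Step 5: The second-layer derivatives

For a valid choice of derivatives $\sigma_{ji}$, write $S_{ji}=c_j\sigma_{ji}\pi_iy_i$. Substitute the definitions of Step 2 into (1), and use (14). Both equations of (1) then hold provided that
$$\sum_iS_{ji}\xi_i=\alpha_j:=\frac{m|c_j|}{\|w_j\|}T^{-1}w_j,\qquad\sum_jS_{ji}n_j=\beta_i:=m\tau_iT^\top(\rho_i-P_i). \tag{15}$$
By (11) and $m=N^{-2}$, we have $\|\alpha_j\|_*\lesssim1/N$ and $\|\beta_i\|\lesssim1/N$.

Start from the derivatives $\sigma_j^0(\xi_i)$ of Lemma A.4. Let $S^0$ be the corresponding matrix, and define the residuals
$$\alpha_j'=\alpha_j-\sum_iS^0_{ji}\xi_i,\qquad\beta_i'=\beta_i-\sum_jS_{ji}^0n_j.$$

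*The residuals are small.* Item 3 of Lemma A.4 and (8) give $\|\beta_i'\|\lesssim1/N$. Each function $\xi\mapsto\sigma_j^0(\xi)\xi_a$ lies in $\mathcal Q$ and has bounded coefficients. So (12) gives $\|\sum_iS^0_{ji}\xi_i\|\lesssim m$, and hence $\|\alpha_j'\|_*\lesssim1/N$.

*The residuals satisfy (6).* By (12),
$$\sum_iS_{ji}^0\,n_j^\top\xi_i=m|c_j|\,\|w_j\|=n_j^\top\alpha_j.$$
By the definitions of $\tau_i$ and $\pi_i$, and since $P_i^\top h_i=0$,
$$\sum_jS^0_{ji}\,n_j^\top\xi_i=\pi_i|F_c(\xi_i)|=m\,\rho_i^\top h_i=\beta_i^\top\xi_i.$$
Multiplying (13) on the left by $mT^\top$ gives $\sum_i\beta_i\xi_i^\top=\sum_jn_j\alpha_j^\top$. Passing to the residuals subtracts $\sum_{j,i}S_{ji}^0n_j\xi_i^\top$ from both sides.

Lemma A.3 now provides a matrix $S'$, supported on the kinks, such that $S^0+S'$ solves (15) and $|S'_{ji}|\lesssim1/N$. The corresponding derivatives are
$$\sigma_{ji}=\sigma_j^0(\xi_i)+\frac{S'_{ji}}{c_j\pi_iy_i}.$$
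Away from the kinks they are unchanged. At a kink they move by at most $B^{O(1)}2^{-B}$, whereas $\sigma_j^0(\xi_i)$ is at distance at least $B^{-O(1)}$ from both $0$ and $1$. For large $d$ they therefore lie in $[0,1]$. So (1) holds exactly, which proves Item 1. ∎
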